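\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{Tighter Upper Bounds and the Sharp High-SNR Remainder Exponent for the Capacity of the Amplitude-Constrained Scalar AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the scalar AWGN channel with unit noise variance and amplitude constraint $A$, we give a capacity upper bound that is strictly below that of Rassouli and Clerckx for every $A>0$. We also prove the closed-form bound $C\leq\log((2A+c)/\sqrt{2\pi e})$, with $c=4$ for $A\geq2$ and $c=3.988$ for $A\geq3$, in place of McKellips' $c=4.1327\ldots$ Finally, we show that the remainder in the high-SNR expansion of Fan et al.\ is at most $\exp(-(1-o(1))(3\pi A/2)^{2/3})$ in absolute value. Using the known asymptotic number of mass points, we show that this exponent is attained along a sequence of amplitudes.
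\end{abstract}
\begin{IEEEkeywords}
Amplitude constraint, capacity, duality, high SNR
\end{IEEEkeywords}

\section{Introduction}
Smith \cite{Smith} proved that the scalar Gaussian channel with $|X|\leq A$ has a unique optimal input, which has finite support. This input is binary for small $A$, and its first transitions have been located \cite{Sharma,Liu}. For general $A$ the capacity has to be computed or bounded.

McKellips \cite{McK} obtained the bound $\log((2A+c)/\sqrt{2\pi e})$ with $c=\sqrt{2\pi e}$. It was refined by Thangaraj, Kramer and B\"ocherer \cite{TKB} and then by Rassouli and Clerckx \cite{RC}. Both refinements use test densities that are flat on $[-A,A]$, and neither changes $c$ in the limit $A\to\infty$. Recently, Fan, Zou, Gao and Wang \cite{Fan} proved that
\begin{equation}\label{fan}
C=\log\frac{2A+\kappa}{\sqrt{2\pi e}}+O\big(e^{-c_0A^{2/3}}\big).
\end{equation}
Here $c_0>0$ is unspecified, and $\kappa$ is defined by a problem on a half-line. The upper bound on $\kappa$ in their theorem is again $\sqrt{2\pi e}$. They, and independently Li \cite{Li}, also found the asymptotic number of mass points. Its order $A^{4/3}$ had been predicted in \cite{AM}, and a lower bound of that order is in \cite{FBD}.

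Here the test density is allowed to vary inside $[-A,A]$. This improves the bound of \cite{RC} at every SNR and gives $\kappa\leq3.988$. A product of two half-line densities then gives a bound, valid for all $A$, from which we deduce that the supremum of the admissible $c_0$ in (\ref{fan}) is exactly $(3\pi/2)^{2/3}$.

Section \ref{prelim} fixes the notation and states the earlier results that we use. Section \ref{main} contains the two theorems, Section \ref{num} a numerical comparison, and Section \ref{concl} closing remarks. The longer lemmas are proved in the appendices.

\section{Preliminaries}\label{prelim}
Let $Y=X+N$, where $N\sim\mathcal N(0,1)$ is independent of $X$, and put
\[
C=\max_{|X|\leq A}I(X;Y),\qquad L=\sqrt{2\pi e}\,e^{C}.
\]
Logarithms are natural. The input interval may be taken to be either $[-A,A]$ or $[0,2A]$. We write $\psi_t$ for the centered Gaussian density of variance $t$, and
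\begin{gather*}
\psi=\psi_1,\qquad Q(x)=1-\Phi(x)=\int_x^\infty\psi,\\
g(x)=x^2Q(x)-x\psi(x),\qquad \eta(t)=t-t\log t,\\
E(x)=(3\pi x/2)^{2/3}\quad(x\geq0).
\end{gather*}
Note that $\eta\leq1$, that $E$ is subadditive, and that $E'=\pi/\sqrt E$.

Let $q>0$ be integrable. The duality bound $C\leq\sup_xD(\psi(\cdot-x)\|q/\!\int q)$ shows that
\begin{equation}\label{dual}
\psi*\log q\geq0\text{ on the input interval}\ \Longrightarrow\ L\leq\int q.
\end{equation}
Conversely, let $\xi$ be a measure of mass $m>0$ on the input interval, and let $X\sim\xi/m$. Then
\begin{equation}\label{primal}
\int\eta(\psi*\xi)=m-m\log m+m\,h(Y)\leq e^{h(Y)}\leq L.
\end{equation}

Put $\beta=\frac12-Q(2A)$ and $\sigma^2=1+g(2A)/(1-\beta)$. The bound of \cite{RC} is\footnote{The term $W(P)$ of \cite{RC}, with $P=A^2$, simplifies to $(1-\beta)\log\sigma$. It is negative, and omitting it gives the bounds of \cite{McK,TKB}.}
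\begin{equation}\label{rc}
C_{\rm RC}=\min\left\{R+(1-\beta)\log\sigma,\ \tfrac12\log(1+A^2)\right\}.
\end{equation}
With $H$ the binary entropy function and $A_0\approx2.066$ (that is, $6.303$ dB),
\[
R=\begin{cases}\beta\log\frac{2A}{\sqrt{2\pi e}}+H(\beta),&A<A_0,\\[2pt]
\log\big(1+\frac{2A}{\sqrt{2\pi e}}\big),&A\geq A_0.\end{cases}
\]

Our second theorem uses three known facts. Let $\mu_A$ be $L$ times the optimal input law on $[0,2A]$, and let $f_A=\psi*\mu_A$.

\emph{Fact 1} (\cite{Smith}, \cite[Prop.~1]{WBD}). The measure $\mu_A$ is finitely supported and symmetric about $A$. Moreover, $\psi*\log f_A\geq0$ on $[0,2A]$, and $f_A\leq e$.

\emph{Fact 2} (\cite[Thm.~1]{Li}, \cite[Thm.~1.2]{Fan}). As $A\to\infty$, the number of atoms of $\mu_A$ is asymptotic to
\[
\frac3{4\pi}\Big(\frac{3\pi}2\Big)^{1/3}A^{4/3}=\frac1\pi\int_0^A\sqrt{E(x)}\,dx.
\]

\emph{Fact 3} (\cite[Thm.~1.3]{Fan}). The measures $\mu_A$ converge vaguely to a measure $\mu$ on $[0,\infty)$, which has an atom at $0$ and uniformly bounded mass on unit intervals. Put
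\[
f=\psi*\mu,\qquad v=\psi*\log f.
\]
Then $v\geq0$ on $[0,\infty)$, and $v=0$ on the support of $\mu$. Also, $f(y)=O(e^{-y^2/2})$ for $y<0$, and $f(y)-1=O(e^{-cy^{2/3}})$ for $y\geq0$ and some $c>0$. The constant in (\ref{fan}), denoted $2\alpha_*$ in \cite{Fan}, is
\[
\kappa=2\int\big(f-1_{(0,\infty)}\big).
\]

Because of the atom at $0$, both $\log f$ and $v$ are $O(1+y^2)$.

\section{Main results}\label{main}
Let $p(y)=\frac12[\psi(y-A)+\psi(y+A)]$ be the output density of the binary input. We scale it and fill its central dip:
\[
q_m=\max\{mp,\,1_{[-A,A]}\}.
\]
The integral $\int p\log q_m$ increases continuously and strictly from $-\infty$ to $\infty$ as $m$ runs over $(0,\infty)$. Let $m$ be its zero, and put $U(A)=\int q_m$.

\begin{theorem}\label{t1}
For every $A>0$,
\begin{equation}\label{all}
C\leq\log\frac{U(A)}{\sqrt{2\pi e}}<C_{\rm RC}.
\end{equation}
Furthermore,
\begin{equation}\label{closed}
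C\leq\log\frac{2A+c}{\sqrt{2\pi e}},\qquad
c=\begin{cases}4.025,&A\geq0.84,\\4,&A\geq2,\\3.988,&A\geq3.\end{cases}
\end{equation}
In particular, $\kappa\leq3.988$.
\end{theorem}

\begin{theorem}\label{t2}
Let $f$ and $\kappa$ be as in Fact 3.

(a) For every $A>0$,
\[
C\leq\log\frac{(f*f)(2A)}{\sqrt{2\pi e}}.
\]

(b) For every $\gamma<1$ and all sufficiently large $A$,
\begin{align*}
2A+\kappa-e^{-\gamma E(A)}\leq L&\leq(f*f)(2A)\\
&\leq2A+\kappa+e^{-\gamma E(A)}.
\end{align*}

(c) For every $\gamma>1$, there are arbitrarily large $A$ with
\[
L\leq(f*f)(2A)<2A+\kappa-e^{-\gamma E(A)}.
\]
Consequently,
\begin{equation}\label{sharp}
\limsup_{A\to\infty}\frac{1}{A^{2/3}}\log\left|C-\log\frac{2A+\kappa}{\sqrt{2\pi e}}\right|=-\Big(\frac{3\pi}2\Big)^{2/3}.
\end{equation}
\end{theorem}

By (\ref{closed}), the gap $C_{\rm RC}-C$ exceeds $0.07/A$ for large $A$. The gap of the bound in Theorem \ref{t2}(a) is eventually below $e^{-2.8A^{2/3}}$. Both theorems use the following construction, which treats the two endpoints separately.

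\begin{lemma}\label{prod}
If $\rho>0$ and $\psi*\log\rho\geq0$ on $[0,\infty)$, then $L\leq(\rho*\rho)(2A)$ for every $A>0$.
\end{lemma}
\begin{proof}
Take $q(y)=\rho(A+y)\rho(A-y)$ in (\ref{dual}). For $|x|\leq A$, the number $\psi*\log q(x)$ is the sum of the values of $\psi*\log\rho$ at $A+x$ and $A-x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: the constant $4.025$.} Let $b=0.84$ and
\[
u_1(y)=\tfrac12(b^2-y^2)1_{\{y\leq b\}}.
\]
From $\Phi(b)\approx0.799546$ and $\psi(b)\approx0.280344$ we get
\[
2\,\psi*u_1(0)=(b^2-1)\Phi(b)+b\psi(b)>0.
\]
The only sign change of $u_1$ is at $-b$. Hence, for $x\geq0$,
\begin{align*}
\psi*u_1(x)&=e^{-x^2/2}\int u_1(y)\psi(y)e^{xy}dy\\
&\geq e^{-x^2/2-bx}\,\psi*u_1(0)>0.
\end{align*}
Lemma \ref{prod} applies to $\rho=e^{u_1}$. For $A\geq b$ it gives
\begin{equation}\label{first}
L\leq(\rho*\rho)(2A)=2A+2\Big(\frac{\Phi(b)}{\psi(b)}-b\Big)<2A+4.025.
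\end{equation}

\emph{Step 2: the constants $4$ and $3.988$.} Let
\[
u_2(y)=\begin{cases}a_1-y^2/2,&y\leq0.5,\\0.46-0.4y,&0.5<y\leq1.5,\\a_2+a_3(y-2.75),&1.5<y\leq3,\\0,&y>3.\end{cases}
\]
Define $\mathbf a=(a_1,a_2,a_3)^{\mathsf T}$ as the exact solution of
\begin{equation}\label{contact}
\psi*u_2(0)=\psi*u_2(2.75)=(\psi*u_2)'(2.75)=0.
\end{equation}
This is a linear system whose coefficients are truncated Gaussian moments. To five decimals it reads
\[
\setlength{\arraycolsep}{2.5pt}
\begin{bmatrix}.69146&.06546&-.05492\\.01222&.49306&-.20402\\-.03174&-.20402&.16808\end{bmatrix}\mathbf a=
\begin{bmatrix}.23554\\.00019\\.00146\end{bmatrix}.
\]
The exact solution is within $10^{-5}$ of
\[
a_1=0.34660,\qquad a_2=0.04512,\qquad a_3=0.12889.
\]
Thus $u_2$ has the sign pattern $-,+,-,+$.

The number of real zeros of $\psi*u_2$, counted with multiplicity, is at most the number of sign changes of $u_2$. This is the variation-diminishing property \cite{Karlin}, which was applied to this channel in \cite{DYPS}; see also \cite[Lemma 1]{Li}. So (\ref{contact}) accounts for all the zeros: a simple one at $0$ and a double one at $2.75$. Since $u_2>0$ on $[2.5,3]$ and vanishes beyond, $\psi*u_2(x)>0$ for large $x$. Therefore $\psi*u_2\geq0$ on $[0,\infty)$, and Lemma \ref{prod} applies to $\rho=e^{u_2}$.

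Integrating the three pieces gives
\begin{align*}
\int_{-\infty}^3\rho&=e^{a_1}\sqrt{2\pi}\,\Phi(0.5)+\frac{e^{0.26}-e^{-0.14}}{0.4}\\
&\quad+\frac{e^{a_2}}{a_3}\big(e^{a_3/4}-e^{-5a_3/4}\big)\\
&<2.4513+1.0690+1.4737=4.994.
\end{align*}
For $A\geq3$ we obtain $(\rho*\rho)(2A)=2A-6+2\int_{-\infty}^3\rho<2A+3.988$. For $2\leq A<3$ there is the additional term
\[
\int_{2A-3}^3(\rho(y)-1)(\rho(2A-y)-1)\,dy\leq\int_1^3(\rho-1)^2.
\]
On $[1,3]$ we have $u_2<0.078$, and $\int_1^3u_2^2<0.0078$. The additional term is therefore below $0.0078\,e^{0.156}<0.01$. This proves (\ref{closed}), and (\ref{fan}) then gives $\kappa\leq3.988$.

\emph{Step 3: $L\leq U(A)$.} The function $u=\log q_m$ is even and nonnegative on $[-A,A]$, and it decreases to $-\infty$ on $(A,\infty)$. So there is $y_0\geq A$ such that $u\geq0$ for $|y|\leq y_0$ and $u\leq0$ elsewhere. For $|x|\leq A$, the ratio $\ell(y)=\cosh(xy)/\cosh(Ay)$ is nonincreasing in $|y|$. Since $\int pu=0$,
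\[
\psi*u(x)=e^{(A^2-x^2)/2}\int p\,u\,\big(\ell-\ell(y_0)\big)\geq0.
\]
Now apply (\ref{dual}).

\emph{Step 4: comparison with (\ref{rc}).} For each $y$, the value $q_m(y)$ is the unique minimizer of $t-mp(y)\log t$ over positive $t\geq1_{[-A,A]}(y)$. Integrating in $y$ shows that
\begin{equation}\label{comp}
q\geq1\text{ on }[-A,A],\ \int p\log q\geq0\ \Longrightarrow\ U(A)\leq\int q,
\end{equation}
and that the inequality is strict unless $q=q_m$ almost everywhere.

The function $q(y)=\exp(\frac12-\frac{y^2}{2(1+A^2)})$ satisfies the hypotheses, and its tails differ from those of $q_m$. Hence $U(A)<\sqrt{2\pi e(1+A^2)}$. It remains to prove that
\[
U(A)<M:=\sqrt{2\pi e}\,e^R\sigma^{1-\beta}.
\]
Direct integration gives $\int_{-A}^Ap=\beta$ and
\begin{equation}\label{mom}
\int_{|y|>A}(|y|-A)^2p(y)\,dy=(1-\beta)\sigma^2\geq\tfrac12.
\end{equation}

First let $A\leq1.8$. Take $q=M\beta/(2A)$ on $[-A,A]$, and $q=M(1-\beta)\psi_{\sigma^2}(|y|-A)$ elsewhere. Then $\int q=M$, and $\int p\log q=0$ by (\ref{mom}). Also $q\neq q_m$, because $\sigma<1$. The condition $q\geq1$ on $[-A,A]$ is equivalent to $\sigma\sqrt{2\pi e}\,\beta\geq2A(1-\beta)$. By (\ref{mom}), it follows from
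\[
\sqrt{\pi e}\,\beta/A\geq2(1-\beta)^{3/2}.
\]
Both sides decrease in $A$, since $\beta$ is increasing and concave and vanishes at $0$. On $(0,0.4]$, $[0.4,1]$ and $[1,1.8]$, the left side is at least $2.10$, $1.39$ and $0.81$, respectively. The right side is at most $2$, $1.21$ and $0.76$. So (\ref{comp}) gives $U(A)<M$.

Now let $A\geq1.8$. The test function of Step 1 satisfies the hypotheses of (\ref{comp}), so $U(A)<2A+4.025$. Put $s=\sqrt{2\pi e}$. If $A<A_0$, then $2A<s$ and $e^{H(\beta)}\geq1/(1-\beta)$, so
\[
se^R\geq2\sqrt{2As}\,(1-2Q(2A)).
\]
Here $2\sqrt{2As}=2A+s-(\sqrt s-\sqrt{2A})^2>2A+4.11$. If $A\geq A_0$, then $se^R=2A+s$. Finally, $\sigma^{1-\beta}\geq\sigma^2\geq1-2Q(2A)$ by (\ref{mom}). The product $(2A+4.11)Q(2A)$ decreases in $A$, and $Q(3.6)<0.00016$. In both cases,
\[
M\geq(2A+4.11)(1-4Q(2A))>2A+4.1>U(A).\qedhere
\]
\end{proof}

For Theorem \ref{t2}, put
\begin{gather*}
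\nu=\mu-dx,\qquad r_t=\psi_t*\nu,\qquad r=r_1=f-1,\\
S(x)=(f*f)(x)-x-\kappa,
\end{gather*}
where $dx$ is Lebesgue measure on the whole line. We say that a polynomially bounded function $G$ on $\mathbb R$ \emph{has rate} $\gamma$ if
\[
\int_0^\infty e^{\theta E(x)}|G(x)|\,dx<\infty\quad\text{for every }\theta<\gamma.
\]
The following lemmas, proved in the appendices, find the best rate of $r$ and relate it to $S$ in both directions.

\begin{lemma}\label{flat}
The function $r$ has rate $1/2$.
\end{lemma}

\begin{lemma}\label{transfer}
If $r$ has rate $\gamma/2$, where $\gamma\geq1$, then $r_2$ has rate $\gamma$. Moreover, as $A\to\infty$,
\begin{gather*}
|S(2A)|\leq e^{-(\gamma-o(1))E(A)},\\
L\geq2A+\kappa-e^{-(\gamma-o(1))E(A)}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{nofaster}
The function $r$ has no rate larger than $1/2$.
\end{lemma}

\begin{lemma}\label{converse}
Suppose that, for some $\gamma>1$, we have $S(2A)\geq-e^{-\gamma E(A)}$ for all large $A$. Then $r$ has a rate larger than $1/2$.
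\end{lemma}

\begin{proof}[Proof of Theorem \ref{t2}]
Part (a) is Lemma \ref{prod} with $\rho=f$. Part (b) follows from (a) and Lemmas \ref{flat} and \ref{transfer}. Part (c) follows from (a) and Lemmas \ref{nofaster} and \ref{converse}. For (\ref{sharp}), note that the difference inside the absolute value equals $(1+o(1))(L-2A-\kappa)/(2A)$.
\end{proof}

\section{Numerical results}\label{num}
Table \ref{tab} compares (\ref{closed}) with (\ref{rc}) and with achievable rates. The latter come from (\ref{primal}) with the following masses:
\begin{itemize}
\item $A=2$: $3.42$ at $\pm2$ and $1.1$ at $0$;
\item $A=3$: $3.55$ at $\pm3$ and $2.9$ at $0$;
\item $A=4$: $3.5$ at $\pm4$ and $2.5$ at $\pm1.25$;
\item $A=5$: $3.5$ at $\pm5$, $2.4$ at $\pm2.25$ and $2.2$ at $0$.
\end{itemize}
The integrals were evaluated by the trapezoidal rule with step $1/2$. These values are not certified, and no proof uses them.

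\begin{table}[h]
\centering
\caption{Rates in bits per channel use}\label{tab}
\begin{tabular}{c|c|c|c}
$A$&Achievable&Bound (\ref{closed})&Bound of \cite{RC}\\\hline
2&0.9419&0.9529&0.9764\\
3&1.2709&1.2731&1.2939\\
4&1.5356&1.5364&1.5537\\
5&1.7584&1.7590&1.7739
\end{tabular}
\end{table}

At $A=3,4,5$ the gap shrinks by a factor of about ten or more. The last row corresponds to $L\geq2A+3.98$. It indicates that the constant $3.988$ is within $0.01$ of the best one for the range $A\geq3$.

\section{Conclusion}\label{concl}
Test densities that vary near the endpoints improve the bound of \cite{RC} at every amplitude, and they lower McKellips' constant from $4.1327\ldots$ to $3.988$ for $A\geq3$. The same product construction identifies the exponent of the remainder in (\ref{fan}). Our proof gives no explicit threshold for $A$ in Theorem \ref{t2}(b). It shows that the exponent is attained by negative values of the remainder, and leaves open whether positive values attain it too.

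\appendices
\section{Gaussian windows}
Let $T\to\infty$ be a scale parameter, and put $\lambda=1-1/T$. We write $a\lesssim b$ if, for every $\epsilon>0$, we have $a\leq e^{\epsilon T^{2/3}}b$ for all large $T$, uniformly in the stated ranges. A quantity is \emph{negligible} if it is $O(e^{-KT^{2/3}})$ for every $K$. The $L^2$ norm is $\|\cdot\|$, and $\hat G(\omega)=\int G(y)e^{-i\omega y}dy$.

Convolution with a fixed Gaussian preserves rates, since $E$ is subadditive. If $G$ has rate $\gamma$ and $c,\tau>0$ are fixed, then
\begin{equation}\label{smooth}
(\psi_{\tau T}*|G|)(z)\lesssim e^{-\gamma E(cT)},\qquad z\geq cT.
\end{equation}
To see this, split the integral at $(c-\delta)T$. The left part is negligible. Bound the right part using the rate, and let $\delta\to0$.

Completing the square gives
\begin{equation}\label{square}
\psi_{T-1}(x-z)\psi(y-x)=\psi_T(y-z)\,\psi_\lambda(x-z-\lambda(y-z)).
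\end{equation}
For $\chi=\psi_{T-1}(\cdot-z)$ and $j=0,1$, it follows that
\begin{multline}\label{test}
\int(\chi v)^{(j)}d\nu=(-1)^j\int\log f(y)\,\psi_T(y-z)\\
\times r_\lambda^{(j)}(z+\lambda(y-z))\,dy.
\end{multline}

Let $k_\omega(x)=\psi_T(x)e^{i\omega x}$ and, for $|t|\leq1$,
\[
k_{\omega,t}(x)=e^{-\frac{tT\omega^2}{2(T+t)}}\,\psi_{T+t}(x)\,e^{\frac{i\omega Tx}{T+t}}.
\]
Taking Fourier transforms shows that $\psi_s*k_{\omega,t}=k_{\omega,t+s}$. For smooth $G$ with polynomially bounded derivatives, Fourier inversion gives
\begin{equation}\label{inv}
G(z)=\frac1{2\pi\psi_T(0)}\int(G*k_\omega)(z)\,d\omega.
\end{equation}
The same formula holds with $k_\omega*k_\omega=\psi_{2T}(x)e^{i\omega x}$ and $\psi_{2T}(0)$ in place of $k_\omega$ and $\psi_T(0)$.

\section{Proof of Lemma \ref{flat}}
This lemma is a half-line counterpart of the local estimates behind Fact 2. Weighted flatness estimates appear in \cite{FBD,Fan,Li}. The use of both $v=0$ and $v'=0$ in a localized Fourier identity appears in \cite{Fan}, and the role of a half-period shift in \cite{Li}. We give a direct proof by a maximum principle.

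Fix $\delta\in(0,1/2)$. On $I=[\delta T,(2-\delta)T]$ define
\begin{gather*}
B(z)=(\psi_T*r_\lambda^2)(z),\\
\phi(z)=E\big(T-\sqrt{(z-T)^2+\delta^2T^2}\big).
\end{gather*}
Then $B=O(1)$, $\phi\asymp T^{2/3}$ and $\phi''=O(T^{-4/3})$. Also $|\phi'|\sqrt\phi\leq\pi\theta^3$ for some $\theta<1$ that depends only on $\delta$.

We claim that, for large $T$, the function $Be^\phi$ has no interior maximum on $I$ with value at least $1$. Given the claim, comparison with the endpoints of $I$ yields
\[
B(T)=O\big(e^{E(\delta T)-E((1-\delta)T)}\big).
\]
Since $r=\psi_{1/T}*r_\lambda$ and $\psi_{1/T}\leq T\psi_T$, Jensen's inequality gives $r(T)^2\leq TB(T)$. Letting $\delta\to0$ proves the lemma.

Suppose the claim fails for a sequence $T\to\infty$. Move the origin to the maximum point, and let $B$, $\phi$, $\phi'$ denote the values there. Thus $B\geq e^{-\phi}$. Put
\begin{gather*}
w=\sqrt{\psi_T},\qquad G=wr_\lambda,\qquad\bar y=-T\phi',\\
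s=\phi'/\lambda,\qquad\Omega=\sqrt\phi/\theta\asymp T^{1/3}.
\end{gather*}
Then $\|G\|^2=B$, and $|s|\Omega\leq\theta\pi$ for large $T$.

\emph{Step 1: localization.} The probability density $G^2/B$ has mean $T(\log B)'$ and variance $T+T^2(\log B)''$. At the maximum, $(\log B)'=-\phi'$ and $(\log B)''\leq-\phi''$. So the mean is $\bar y$, and $G_1=(y-\bar y)G$ satisfies $\|G_1\|^2\leq2TB$.

The functions $r_\lambda$ and $w$ are entire, with
\[
|r_\lambda(y+it)|=O(e^{t^2/(2\lambda)}),\qquad|w(y+it)|=w(y)e^{t^2/(4T)}.
\]
Shifting the contour to imaginary part $-\omega$ gives
\[
|\hat G(\omega)|+|\hat G_1(\omega)|=O\big(T^2(1+|\omega|)e^{-(1/2-2/T)\omega^2}\big).
\]
Since $\Omega^2=\phi/\theta^2$ and $B\geq e^{-\phi}$, it follows that
\begin{equation}\label{tail}
\int_{|\omega|>\Omega}(1+\omega^4)\big(|\hat G|^2+|\hat G_1|^2\big)d\omega=o(B).
\end{equation}
Use Plancherel's theorem and $G_1^{(j)}=(y-\bar y)G^{(j)}+jG^{(j-1)}$. For $j\leq2$ we obtain
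\begin{equation}\label{bern}
\begin{split}
\|G^{(j)}\|&=O(\Omega^j\sqrt B),\\
\|(y-\bar y)G^{(j)}\|&=O(\Omega^j\sqrt{TB}).
\end{split}
\end{equation}

\emph{Step 2: the dilation acts as a shift.} We have $\lambda y=\bar y+\lambda(y+s-\bar y)$. Differentiate $G^{(j)}(\bar y+t(y+s-\bar y))$ in $t$ and integrate over $[\lambda,1]$. For $j=0,1$, (\ref{bern}) and $\Omega=o(\sqrt T)$ give
\begin{align*}
\|G^{(j)}(\lambda\,\cdot)-G^{(j)}(\cdot+s)\|&\leq\tfrac2T\|(y-\bar y)G^{(j+1)}\|\\
&=o(\Omega^j\sqrt B).
\end{align*}
In the norms below, the region $|y|>T^{0.9}$ is negligible because of the Gaussian factor. For $|y|\leq T^{0.9}$ we have $|y-\lambda y|\leq1$ and $w'/w\to0$. There, also $w(y)/w(y+t)\to1$ uniformly for $|t|\leq1$. Hence
\begin{equation}\label{shift}
\|w\,r_\lambda^{(j)}(\lambda\,\cdot)-G^{(j)}(\cdot+s)\|=o(\Omega^j\sqrt B),\quad j=0,1.
\end{equation}

The mass of $\psi_{1/T}$ outside $[-1,1]$ is negligible, so the same estimates on $w$ give $\|wr-\psi_{1/T}*G\|=o(\sqrt B)$. Moreover, $\|\psi_{1/T}*G-G\|\leq T^{-1/2}\|G'\|=o(\sqrt B)$. By Fact 3, $\log f=(1+o(1))r$ uniformly on $|y|\leq T^{0.9}$. Therefore
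\begin{equation}\label{log}
\|w\log f-G\|=o(\sqrt B).
\end{equation}

\emph{Step 3: the optimality conditions.} Let $\chi=\psi_{T-1}$. The endpoint of the half-line is at distance at least $\delta T$ from the origin. Since $v\geq0$ on the half-line,
\[
\int\chi v\,d\nu=-\int\chi v\,dx
\]
is at most a negligible quantity. Every support point of $\mu$ other than the endpoint is a local minimum of $v$. So
\[
\int(\chi v)'d\nu=\int\chi v'\,d\mu
\]
is negligible. Inserting (\ref{shift}) and (\ref{log}) into (\ref{test}) gives
\begin{gather*}
\int G(y)G(y+s)\,dy\leq o(B),\\
\int G(y)G'(y+s)\,dy=o(\Omega B).
\end{gather*}
Since $|s|\Omega\leq\pi$, Plancherel's theorem yields, for every fixed $K$,
\[
\int\big[\cos(s\omega)+Ks\omega\sin(s\omega)\big]\frac{|\hat G(\omega)|^2}{2\pi B}\,d\omega\leq o(1).
\]
As $\theta<1$, we can choose $K$ so that $\cos t+Kt\sin t\geq1/2$ for $|t|\leq\theta\pi$. By (\ref{tail}), the left side is then at least $1/2-o(1)$. This contradiction proves the claim.\hfill$\square$

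\section{Proof of Lemma \ref{transfer}}\label{apptransfer}
\emph{Step 1: pointwise bounds.} Let $t\in\{\lambda,1\}$. We have
\[
r_t*k_\omega=\nu*k_{\omega,t}=r*k_{\omega,t-1}.
\]
The middle expression is $O(e^{-\omega^2/3})$, so $|\omega|>\sqrt T$ contributes negligibly to (\ref{inv}). For $|\omega|\leq\sqrt T$ we have $|k_{\omega,t-1}|=O(\psi_T)$. Thus (\ref{smooth}) and (\ref{inv}) give, for fixed $c>0$,
\begin{equation}\label{point}
|r_\lambda(z)|+|r(z)|\lesssim e^{-\gamma E(cT)/2},\qquad z\geq cT.
\end{equation}

\emph{Step 2: the rate of $r_2$.} Apply (\ref{test}) with $j=0$ and $z=T$. Its left side is $-\int\chi v\,dx$. On its right side, the region $y<cT$ is negligible for each $c<1$. Elsewhere $|\log f|\leq2|r|$, and (\ref{point}) applies. Since $v\geq0$ on $[0,\infty)$ and $\int_{-\infty}^0\chi|v|$ is negligible, we obtain
\[
\int_T^{T+1}v\lesssim e^{-\gamma E(T)}.
\]
So $v$ has rate $\gamma$. The function $r-\log f$ is $O(r^2)$ at $+\infty$, so it has rate $\gamma$ by (\ref{point}). Hence $r_2=v+\psi*(r-\log f)$ has rate $\gamma$.

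\emph{Step 3: the bound on $S$.} Define
\[
Z_\omega=f'*k_\omega=\mu*k_{\omega,1}'=r_2*k_{\omega,-1}'.
\]
For $|\omega|\leq\sqrt T$ we have $|k'_{\omega,\pm1}|\lesssim e^{\mp\omega^2/2}\psi_{2T}$. So, for fixed $c>0$,
\begin{gather}
\sup|Z_\omega|+\int_{-\infty}^{cT}|Z_\omega|\lesssim e^{-\omega^2/2},\label{z1}\\
\sup_{z\geq cT}|Z_\omega(z)|\lesssim e^{\omega^2/2-\gamma E(cT)}.\label{z2}
\end{gather}
For $|\omega|>\sqrt T$, (\ref{z1}) holds with $e^{-\omega^2/3}$ on the right. These frequencies are therefore negligible whenever (\ref{inv}) is applied below.

Since $S''=f'*f'$, we have
\begin{equation}\label{zz}
S''*k_\omega*k_\omega=Z_\omega*Z_\omega.
\end{equation}
For $|\omega|\leq\sqrt T$,
\[
|Z_\omega*Z_\omega(2T)|\leq2\sup_{z\geq T}|Z_\omega|\int_{-\infty}^T|Z_\omega|\lesssim e^{-\gamma E(T)}.
\]
By (\ref{inv}), $|S''(2T)|\lesssim e^{-\gamma E(T)}$. With $d=f-1_{(0,\infty)}$, expanding $f*f$ gives
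\begin{equation}\label{expand}
S(x)=(d*d)(x)-2\int_x^\infty d,\qquad x>0.
\end{equation}
So $S(x)\to0$ as $x\to\infty$, and $S(x)=\int_x^\infty(y-x)S''(y)\,dy$. The bound on $S(2A)$ follows.

\emph{Step 4: the lower bound on $L$.} Take $T=A$ and $\zeta(x)=\int_{-\infty}^A\psi_{T-1}(x-z)\,dz$. Let $\xi$ be the restriction of $\zeta\mu$ to $[0,2A]$, plus the mirror image of that restriction about $A$. Put $f_\xi=\psi*\xi$ and $G=\psi*(\zeta\mu)$. The mass removed by the restriction is negligible. So $f_\xi(y)=G(y)+G(2A-y)$ up to a uniformly negligible error, and $f_\xi=O(1)$.

By (\ref{square}),
\[
G(y)=\int_{-\infty}^A\psi_T(y-z)\big[1+r_\lambda(z+\lambda(y-z))\big]dz.
\]
The same integral over all $z$ equals $f(y)$. Fix $\delta\in(0,1/2)$. Since $r_\lambda$ is bounded,
\begin{equation}\label{left}
\sup_{y\leq(1-\delta)A}|f_\xi(y)-f(y)|\ \text{ is negligible}.
\end{equation}
By (\ref{point}) and $Q(t)+Q(-t)=1$,
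\begin{equation}\label{mid}
\sup_{|y-A|\leq\delta A}|f_\xi(y)-1|\lesssim e^{-\gamma E((1-2\delta)A)/2}.
\end{equation}

Fubini's theorem gives $\int f\log f=\int v\,d\mu=0$. As $\eta\leq1$, the quantity $\int_{-\infty}^b\eta(f)-b$ therefore decreases to $\kappa/2$ as $b\to\infty$. In particular, it is at least $\kappa/2$ for $b=(1-\delta)A$.

Now split $\int\eta(f_\xi)=2\int_{-\infty}^A\eta(f_\xi)$ into three parts. On $y<-A$ we have $\eta(f_\xi)\geq0$, while the integral of $\eta(f)$ is negligible. On $[-A,(1-\delta)A]$, use (\ref{left}) and the H\"older continuity of $\eta$ on bounded sets. On $[(1-\delta)A,A]$, use (\ref{mid}) and $\eta(t)=1-O((t-1)^2)$. The measure $\xi$ does not depend on $\delta$, so we may let $\delta\to0$ to obtain
\begin{equation}\label{glue}
\int\eta(f_\xi)\geq2A+\kappa-e^{-(\gamma-o(1))E(A)}.
\end{equation}
Together with (\ref{primal}), this proves the lemma.\hfill$\square$

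\section{Proof of Lemma \ref{nofaster}}
Suppose that $r$ has rate $\gamma/2$ with $\gamma>1$. Take $T=A$ and the measure $\xi$ of Appendix \ref{apptransfer}. By Fact 1, $\int f_\xi\log f_A\geq0$. Lemmas \ref{prod} and \ref{transfer} and (\ref{glue}) then give
\begin{align*}
\int\Big(f_\xi\log\frac{f_\xi}{f_A}-f_\xi+f_A\Big)&\leq L-\int\eta(f_\xi)\\
&\lesssim e^{-\gamma E(A)}.
\end{align*}
The integrand on the left is at least $(f_\xi-f_A)^2/(2\max\{f_\xi,f_A\})$, and both functions are uniformly bounded. Hence $\|f_\xi-f_A\|\lesssim e^{-\gamma E(A)/2}$.

Fix $0<a<b<1$ and let $I=[aA,bA)$. By (\ref{left}) and (\ref{smooth}),
\[
(\psi_T*|f_A-1|)(x)\lesssim e^{-\gamma E(aA)/2},\qquad x\in I.
\]
In particular, $\int_If_A=(b-a+o(1))A$. The bound $f_A\leq e$ controls the mass of $\mu_A$ on unit intervals, so $\mu_A(I)=\int_If_A+O(1)$.

Fix $\gamma'\in(1,\gamma)$ and put $\Omega^2=\gamma'E(aA)$. For $x\in I$ and $|\omega|\leq\Omega$,
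\begin{align*}
|(\mu_A-dx)*k_\omega(x)|&=|(f_A-1)*k_{\omega,-1}(x)|\\
&\lesssim e^{-(\gamma-\gamma')E(aA)/2}.
\end{align*}
As in \cite[Lemma 6]{FBD}, we test against
\begin{align*}
J(y)&=e^{-y^2/(2T)}\Big(\frac{\sin(\Omega y/2)}{\Omega y/2}\Big)^2\\
&=\frac1{\Omega\psi_T(0)}\int_{-\Omega}^\Omega\Big(1-\frac{|\omega|}\Omega\Big)k_\omega(y)\,d\omega.
\end{align*}
We have $J\geq0$, $J(0)=1$ and $\int J\leq2\pi/\Omega$. So, uniformly for $x\in I$,
\[
\mu_A(\{x\})\leq(J*\mu_A)(x)\leq(2\pi+o(1))/\Omega.
\]
Thus $I$ contains at least $(b-a-o(1))A\sqrt{\gamma'E(aA)}/(2\pi)$ atoms.

Sum over finitely many disjoint intervals of this kind, and then refine them so that they exhaust $(0,A)$. By symmetry, $\mu_A$ has at least
\[
\big(\sqrt{\gamma'}-o(1)\big)\frac1\pi\int_0^A\sqrt{E(x)}\,dx
\]
atoms. This contradicts Fact 2.\hfill$\square$

\section{Proof of Lemma \ref{converse}}
We may decrease $\gamma$, so assume that $1<\gamma<2^{2/3}$. By Lemmas \ref{flat} and \ref{transfer}, $r_2$ has rate $1$. Throughout this proof, (\ref{z2}) is used with $1$ in place of $\gamma$.

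\emph{Step 1: the one-sided bound becomes two-sided.} By hypothesis, the negative part $S^-$ has rate $2^{-2/3}\gamma<1$. The function $d_2=\psi*f-1_{(0,\infty)}$ equals $r_2$ on $(0,\infty)$. It has a Gaussian left tail and integral $\kappa/2$. As in (\ref{expand}),
\[
(\psi_2*S)(x)=(d_2*d_2)(x)-2\int_x^\infty d_2,\qquad x>0.
\]
By subadditivity of $E$, this function has rate $1$. Therefore $\psi_2*|S|=\psi_2*S+2\psi_2*S^-$ has rate $2^{-2/3}\gamma$. So does $S$, because $\psi_2*|S|(x)\geq\psi_2(1)\int_{x-1}^x|S|$.

Move both derivatives in (\ref{zz}) onto $k_\omega*k_\omega$ and apply (\ref{smooth}). For fixed $c>0$ and $|\omega|\leq\sqrt T$,
\begin{equation}\label{small}
|Z_\omega*Z_\omega(x)|\lesssim e^{-\gamma E(cT)},\qquad x\geq2cT.
\end{equation}

\emph{Step 2: from $Z_\omega*Z_\omega$ to $Z_\omega$.} This step is a quantitative argument in the spirit of Titchmarsh's convolution theorem. Choose $\delta\in(0,1)$ so small that
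\begin{equation}\label{delta}
\gamma(1-\delta)^{2/3}-4\delta\geq1+\delta^2.
\end{equation}
Write $E=E(T)$. We claim that, for $|\omega|\leq\sqrt T$,
\begin{equation}\label{goal}
|Z_\omega*k_\omega(T)|\lesssim e^{-(1+\delta^2)E/2}.
\end{equation}
If $\omega^2\leq(1-\delta^2)E$, this follows from (\ref{z2}) with $c\uparrow1$, since the region $z<cT$ is negligible.

Suppose that $\omega^2>(1-\delta^2)E$. Put
\[
\tilde Z=Z_\omega1_{(-\infty,3T]},\qquad a=\delta E/T,\qquad V(z)=e^{a(z-T)}\tilde Z(z).
\]
Then $V*V(x)=e^{a(x-2T)}\tilde Z*\tilde Z(x)$, which vanishes for $x>6T$. We bound its $L^1$ norm on two ranges.

On $x\leq2(1-\delta)T$, (\ref{z1}) gives $|\tilde Z*\tilde Z|\lesssim e^{-(1-\delta^2)E}$. The weight $e^{a(x-2T)}$ has integral $e^{-2\delta^2E}/a$ over this range.

On $2(1-\delta)T\leq x\leq6T$, (\ref{z1}) and (\ref{z2}) give
\begin{align*}
|Z_\omega*Z_\omega-\tilde Z*\tilde Z|&=2|\tilde Z*(Z_\omega-\tilde Z)|\\
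&\lesssim e^{-E(3T)}\leq e^{-2E}.
\end{align*}
So (\ref{small}) gives $|\tilde Z*\tilde Z|\lesssim e^{-\gamma(1-\delta)^{2/3}E}$. The weight is at most $e^{4\delta E}$ on this range.

Combining the two ranges and using (\ref{delta}),
\[
\sup|\hat V|^2\leq\int|V*V|\lesssim e^{-(1+\delta^2)E}.
\]
Now $\tilde Z*k_\omega(T)$ is the value at $T$ of the convolution of $V$ with $e^{ax}k_\omega(x)$. The Fourier transform of the latter has $L^1$ norm $2\pi\psi_T(0)e^{a^2T/2}$, and $a^2T=O(T^{1/3})$. Hence $|\tilde Z*k_\omega(T)|\lesssim\sup|\hat V|$. Since $(Z_\omega-\tilde Z)*k_\omega(T)$ is negligible, (\ref{goal}) follows.

Finally, $Z_\omega*k_\omega=f'*k_\omega*k_\omega$. So (\ref{inv}) and (\ref{goal}) give
\[
|f'(T)|\lesssim e^{-(1+\delta^2)E(T)/2}.
\]
As $r(x)=-\int_x^\infty f'$, the function $r$ has rate $(1+\delta^2)/2$.\hfill$\square$

\end{document}
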